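# A sharp threshold for the multivariate initial monotone sequence estimator with bounded output

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kosorok's multivariate initial monotone sequence estimator is studied for bounded functions of stationary, irreducible, aperiodic, reversible Markov chains with positive definite paired autocovariances. If the lag $j$ autocovariance is $O(j^{-\alpha})$ with $\alpha\ge\sqrt{3/2}$, the estimator is weakly consistent. For each $1<\alpha<\sqrt{3/2}$, there is such a chain, with two independent coordinates, for which an estimated variance tends to $-\infty$ along a sequence of run lengths. This disproves the asymptotic conservativeness claimed for the monotone and convex estimators. A different matrix minimum restores it.

*Keywords:* Autocovariance estimators, Initial sequence estimators, Loewner order, Markov chain Monte Carlo, Matrix minimums, Reversible chains.

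## 1 Introduction

Markov chain Monte Carlo estimates a vector of means $\mu\equiv\int g\,d\pi\in\Re^p$ by
$$\hat\mu_n\equiv n^{-1}\sum_{t=1}^n g(\beta_t),$$
where $\{\beta_t\}$ is a Markov chain with stationary distribution $\pi$. We assume throughout that the chain is stationary, irreducible, aperiodic and reversible, that its state space is standard Borel, and that $g$ is square integrable. The accuracy of $\hat\mu_n$ is measured by the limit $H_0$ of $n\times\mathrm{var}[\hat\mu_n]$.

For $p=1$, sums of adjacent pairs of autocovariances are nonnegative, decreasing and convex. Geyer (1992) imposed these three properties in turn on the sample autocovariances and obtained three asymptotically conservative estimators of $H_0$. Kosorok (1998) gave matrix versions $\widehat H_1\ge\widehat H_2\ge\widehat H_3$, and his Theorem 2 asserts that all three are conservative. The second and third are built by iterating a matrix minimum.

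Later multivariate proposals avoid this operation (Dai and Jones, 2017; Song and Berg, 2023; Banerjee and Vats, 2024). Dai and Jones found in simulations that $\widehat H_1$ truncates too early. To our knowledge, the effect of the iterated minimum has not been examined. There is reason to examine it, since two incomparable symmetric matrices have no greatest lower bound (Kadison, 1951; see also Stott, 2016).

The question of the present paper is how much the iterated minimum removes from the estimate. We find that it converts sampling noise off the diagonal into a cumulative loss on the diagonal. Suppose that $g$ is bounded, the paired autocovariances are positive definite, and the autocovariances are $O(j^{-\alpha})$ with $\alpha>1$. Then $\widehat H_1-\widehat H_2=o_P(n^{\kappa})$, where
$$\kappa\equiv\frac1{2\alpha}-\frac{\alpha+1}{2\alpha+3}=\frac{3-2\alpha^2}{2\alpha(2\alpha+3)}.$$
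A bivariate example attains this order, up to a logarithm, along a subsequence. Thus $\widehat H_2$ is consistent throughout this class if $\alpha\ge\sqrt{3/2}$, and it need not even be conservative otherwise.

Section 2 gives the stability theory of the iterated minimum. The statistical results and a repair are stated in Section 3, and the example is described in Section 4. All proofs are in Section 5.

## 2 Running matrix minimums

We order real symmetric matrices by positive semidefiniteness. We write $\|A\|$ for the Frobenius norm, $A^{ik}$ for an entry, and $A^+$ and $A^-$ for the positive and negative parts of $A$. Kosorok's minimum is
$$A\wedge B\equiv A-[A-B]^+.$$
It lies below $A$ and $B$. Contrary to Lemma 1 of Kosorok (1998), it need not lie above their other lower bounds. For example,
$$\begin{bmatrix}5&2\\2&1\end{bmatrix}\wedge\begin{bmatrix}5&-2\\-2&1\end{bmatrix}=\begin{bmatrix}3&0\\0&-1\end{bmatrix},$$
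although both arguments are positive definite. This loss of positivity is the gap in the proof of his Theorem 2. It does not affect $\widehat H_1$.

The *running minimum* of $A_0,\ldots,A_m$ is defined by $M_0\equiv A_0$ and $M_j\equiv M_{j-1}\wedge A_j$. Put $K_j\equiv M_{j-1}-M_j$ and $W_j\equiv A_j-M_j$. For $j\ge1$, these are the positive and negative parts of $M_{j-1}-A_j$. Since $M_{j-1}\le A_{j-1}$, we have
$$K_j\ge0,\qquad W_j\ge0,\qquad K_jW_j=0,\qquad \mathrm{tr}\,K_j\le\mathrm{tr}\,[A_{j-1}-A_j]^+.\tag{1}$$

The first lemma limits how far the running minimum can drift from a decreasing sequence. Let $\Phi(Z)\equiv\mathrm{tr}\,(Z^+)^3$.

**LEMMA 1** *Let $B_0\ge\cdots\ge B_m$, $\Delta_j\equiv B_j-A_j$ and $Z_j\equiv B_j-M_j$. Then $Z_0=\Delta_0$ and, for $j\ge1$, we have $Z_j\ge\Delta_j$ and*
$$\|Z_j\|^2\le\|Z_{j-1}\|^2+\|\Delta_j\|^2,\qquad \Phi(Z_j)\le\Phi(Z_{j-1})+3\|\Delta_j\|^2\,\mathrm{tr}\,K_j.$$

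The second lemma shows that drift does occur when one diagonal entry falls steadily while the off-diagonal entry fluctuates.

**LEMMA 2** *Let $p=2$, let $J\ge2$ be an integer, and let $\epsilon>0$, $\rho\ge1$ and $0<\theta\le1/4$. Suppose that*

*(i) $\epsilon\le A_{j-1}^{11}-A_j^{11}\le\rho\epsilon$ for $J<j\le3J$;*

*(ii) $A_j^{22}\le\theta\epsilon$ for $J\le j\le3J$;*

*(iii) $\|W_J\|\le J\epsilon/2$; and*

*(iv) $\sum_{j=2J+2}^{3J}(A_j^{12}-A_{j-1}^{12})^2>27\rho\theta\epsilon^2$.*

*Then $M_{3J}^{22}<-\theta\epsilon$.*

Let $\omega_p(\delta)$ be the supremum of $\max_j\|M_j-B_j\|$ over all $m$, all $p\times p$ sequences $B_0\ge\cdots\ge B_m\ge0$ with $\mathrm{tr}\,B_0\le1$, and all $A_j$ with $\|A_j-B_j\|\le\delta$. Clearly $\omega_1(\delta)=\delta$. In higher dimensions, errors are amplified:

**THEOREM 1** *For each $p\ge2$, there are positive constants $c$ and $C$ such that $c\,\delta^{2/3}\le\omega_p(\delta)\le C\delta^{2/3}$ for $0<\delta\le1$.*

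Since $M_j$ is the Euclidean projection of $M_{j-1}$ onto $\{X:X\le A_j\}$, the recursion is a discrete sweeping process in the sense of Moreau (1977). The general stability estimates for such reflected motions have exponent $1/2$ (see also Tanaka, 1979). The exponent $2/3$ comes from the cubic inequality in Lemma 1.

## 3 The threshold for Monte Carlo error estimation

Index the chain by all integers, and let $f\equiv g-\mu$. Define $G_j\equiv E[f(\beta_0)f(\beta_j)^T]$, so that $G_j=G_j^T=G_{-j}$ by reversibility. Put $\Gamma_j\equiv G_{2j}+G_{2j+1}$. Then $H_0=-G_0+2\sum_{j\ge0}\Gamma_j$ whenever the series converges. With $\mathrm{sym}\,X\equiv(X+X^T)/2$, the sample versions are
$$\widehat G_j\equiv\mathrm{sym}\;n^{-1}\sum_{t=1}^{n-j}\{g(\beta_t)-\hat\mu_n\}\{g(\beta_{t+j})-\hat\mu_n\}^T,\qquad\widehat\Gamma_j\equiv\widehat G_{2j}+\widehat G_{2j+1}.$$

Let $\hat m+1$ be the first $j\ge1$ for which $\widehat\Gamma_j$ is not positive definite, and let $M_j$ be the running minimum of $\widehat\Gamma_0,\widehat\Gamma_1,\ldots$. For the convex estimator, set $M_0^*\equiv M_0$ and, for $1\le i\le\hat m$,
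$$M_i^*\equiv F_{i,i}\wedge F_{i,i+1}\wedge\cdots\wedge F_{i,\hat m},\qquad F_{i,j}\equiv\frac{(j-i)M_{i-1}^*+M_j}{j-i+1},$$
evaluated from left to right. The *initial positive*, *initial monotone* and *initial convex sequence estimators* are
$$\widehat H_1\equiv-\widehat G_0+2\sum_{j=0}^{\hat m}\widehat\Gamma_j,\qquad\widehat H_2\equiv-\widehat G_0+2\sum_{j=0}^{\hat m}M_j,\qquad\widehat H_3\equiv-\widehat G_0+2\sum_{j=0}^{\hat m}M_j^*.$$
The only property of $\widehat H_3$ that we use is $\widehat H_3\le\widehat H_2$. This holds for any order of evaluation, because $F_{i,i}=M_i$.

For $\alpha>1$, we say that the chain and the function $g$ belong to the class $\mathcal C_\alpha$ if $g$ is bounded, every $\Gamma_j$ is positive definite, and $\|G_j\|=O(j^{-\alpha})$. No mixing rate is imposed on the chain itself.

**THEOREM 2** *In the class $\mathcal C_\alpha$, for any $\alpha>1$ and any $p$, we have $\widehat H_1\to H_0$ in probability and*
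$$\|\widehat H_1-\widehat H_2\|=o_P(n^\kappa).$$
*In particular, $\widehat H_2\to H_0$ in probability if $\alpha\ge\sqrt{3/2}$.*

**THEOREM 3** *For every $\alpha>1$, there are a chain in $[-2,2]^2$ with independent coordinates, belonging to $\mathcal C_\alpha$ with $g$ the identity, and run lengths $n_k\to\infty$, such that along $n=n_k$,*
$$P\left\{\widehat H_1^{22}-\widehat H_2^{22}\ge n^\kappa/\log n\right\}\to1.$$
*If $\alpha<\sqrt{3/2}$, then $\widehat H_2^{22}$ and $\widehat H_3^{22}$ tend to $-\infty$ in probability along $n_k$, and almost surely*
$$\liminf_{n\to\infty}\widehat H_2^{22}=\liminf_{n\to\infty}\widehat H_3^{22}=-\infty.$$

The two terms of $\kappa$ can be understood as follows. Over $J$ lags, noise of size $n^{-1/2}$ can accumulate into a loss of size $(J/n)^{1/2}$. Lemma 2 produces this loss when the decrement per lag is of the same size, and the decrement near lag $J$ is at most of order $J^{-1-\alpha}$. The two balance at a loss of $n^{-(\alpha+1)/(2\alpha+3)}$. A running minimum never recovers, so the loss is repeated at every later lag, and there can be nearly $n^{1/(2\alpha)}$ of these.

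The failure can be avoided by changing the minimum. For positive definite $A$ and $B$, let
$$A\sqcap B\equiv A^{1/2}\left\{I\wedge(A^{-1/2}BA^{-1/2})\right\}A^{1/2}.$$
This is the familiar lower bound obtained by diagonalizing both matrices by congruence and taking the smaller diagonal entries. It belongs to the family of maximal lower bounds described by Stott (2016). It is positive definite, and it equals the smaller argument when the two are comparable. Define $\widetilde H_2$ and $\widetilde H_3$ by replacing $\wedge$ with $\sqcap$ in both recursions. If $\widehat\Gamma_0$ is not positive definite, set both equal to $\widehat H_1$. The argument of Geyer and Kosorok then applies:

**THEOREM 4** *Suppose that every $\Gamma_j$ is positive definite and that $\sum_j\Gamma_j$ converges. Then, almost surely, $\liminf_n u^T\widetilde H_iu\ge u^TH_0u$ for all $u\in\Re^p$ and $i=2,3$. In the class $\mathcal C_\alpha$, for any $\alpha>1$, both estimators converge to $H_0$ in probability.*

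## 4 A bivariate example

Fix $\alpha>1$. Choose integers $n_k$ increasing so rapidly that
$$J_k\equiv\left\lceil n_k^{1/(2\alpha+3)}\right\rceil\qquad\text{and}\qquad m_k\equiv\left\lfloor\left(n_k^{1/2}/\log n_k\right)^{1/\alpha}\right\rfloor$$
satisfy $J_1\ge2$, $6J_k\le m_k\le n_k^{1/2}$ and $J_{k+1}\ge n_k$. Define two sets of *levels*,
$$\mathcal L_1\equiv\{1,J_1,m_1,J_2,m_2,\ldots\},\qquad\mathcal L_2\equiv\{1,m_1,m_2,\ldots\}.$$

Coordinate $i$ has states $\pm w_L$, where $w_L\equiv1+1/L$ and $L\in\mathcal L_i$. From $\pm w_L$, it stays in place with probability $1-1/L$. Otherwise it is redrawn, with each state $\pm w_{L'}$ receiving probability proportional to $(L')^{-1-\alpha}$. The two coordinates move independently. Chains that hold and redraw in this way are a standard source of examples; see Doukhan, Massart and Rio (1994).

Each coordinate is reversible for the law giving $\pm w_L$ mass proportional to $L^{-\alpha}$. All transition probabilities are positive, so the pair is irreducible, aperiodic and reversible. Its mean is zero. Each $G_j$ is diagonal, with $G_j^{ii}$ proportional to
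$$\sum_{L\in\mathcal L_i}L^{-\alpha}w_L^2(1-1/L)^j,\qquad j\ge0.$$
This is positive, and it is $O(j^{-\alpha})$ because consecutive levels have ratio at least 2. The chain therefore belongs to $\mathcal C_\alpha$.

Since $\sqcap$ and $\wedge$ agree when $p=1$, Theorem 4 shows that the monotone estimator is consistent when applied to the second coordinate alone. For $\alpha<\sqrt{3/2}$, appending an independent coordinate is enough to drive that estimate to $-\infty$ along $n_k$.

Three limitations should be noted. The divergence is proved only along a subsequence. It is slow, since $\kappa<1/10$, and we make no claim about its size at practical run lengths. Finally, we have not determined whether the unmodified convex estimator $\widehat H_3$ is consistent when $\alpha\ge\sqrt{3/2}$.

## 5 Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the lag. We write $x\asymp y$ if $cy\le x\le Cy$.

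*Proof of Lemma 1.* We have $Z_j=\Delta_j+W_j\ge\Delta_j$ and $Z_j-K_j=B_j-M_{j-1}\le Z_{j-1}$. By (1), $\mathrm{tr}(W_jZ_j)\le\mathrm{tr}(W_jZ_{j-1})$. Hence
$$\|Z_j\|^2-\|\Delta_j\|^2=2\,\mathrm{tr}(W_jZ_j)-\|W_j\|^2\le2\,\mathrm{tr}(W_jZ_{j-1})-\|W_j\|^2\le\|Z_{j-1}\|^2.$$
Next, $\Phi$ is the trace of a convex, nondecreasing, continuously differentiable function. It is therefore convex and nondecreasing, with gradient $3(Z^+)^2\le3Z^2$. Thus
$$\Phi(Z_j)-\Phi(Z_{j-1})\le\Phi(Z_j)-\Phi(Z_j-K_j)\le3\,\mathrm{tr}(Z_jK_jZ_j)=3\,\mathrm{tr}(\Delta_jK_j\Delta_j),$$
where the equality uses $K_jW_j=0$. The last expression is at most $3\|\Delta_j\|^2\,\mathrm{tr}\,K_j$. □

*Proof of Lemma 2.* Suppose that $M_{3J}^{22}\ge-\theta\epsilon$, and write
$$K_j=\begin{bmatrix}k_j&l_j\\l_j&r_j\end{bmatrix},\qquad W_j=\begin{bmatrix}z_j&y_j\\y_j&x_j\end{bmatrix}.$$
Since $M_j$ decreases, (ii) gives $x_j\le2\theta\epsilon$ for $J\le j\le3J$, and also $\sum_{J<j\le3J}r_j\le2\theta\epsilon$. For $J<j\le3J$, the relation $K_jW_j=0$ yields
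$$k_jz_j=r_jx_j\le\epsilon^2/4,\qquad k_jy_j=-l_jx_j.$$
We also have $W_j-W_{j-1}=K_j+A_j-A_{j-1}$.

If $z_j>\epsilon/2$, then $k_j<\epsilon/2$, and (i) gives $z_j\le z_{j-1}-\epsilon/2$. Thus $z_j\le\max\{\epsilon/2,z_{j-1}-\epsilon/2\}$, and (iii) shows that $z_j\le\epsilon/2$ for $2J\le j\le3J$.

For $2J<j\le3J$, it follows from (i) that $\epsilon/2\le k_j\le3\rho\epsilon/2$. Hence $|y_j|=|l_j|x_j/k_j\le|l_j|$. Now $A_j^{12}-A_{j-1}^{12}=y_j-y_{j-1}-l_j$ and $l_j^2\le k_jr_j$, so
$$\sum_{j=2J+2}^{3J}(A_j^{12}-A_{j-1}^{12})^2\le9\sum_{j=2J+1}^{3J}l_j^2\le27\rho\theta\epsilon^2.$$
This contradicts (iv). □

*Proof of Theorem 1.* If $\|\Delta_j\|\le\delta$, the eigenvalues of $Z_j$ lie in $[-\delta,\Phi(Z_j)^{1/3}]$. Therefore
$$\|Z_j\|^3\le C\{\delta^3+\Phi(Z_j)\}.\tag{2}$$
Let $\Lambda\equiv\max_j\|Z_j\|$. Since $\sum_j\mathrm{tr}\,K_j=\mathrm{tr}(M_0-M_m)\le1+2\sqrt p\,\Lambda$, Lemma 1 gives $\Lambda^3\le C\delta^2(1+\Lambda)$. The upper bound follows.

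For the lower bound, padding with zeros reduces the problem to $p=2$. We may take $\delta$ small, because $\omega_p(\delta)\ge\delta$. Put $J=\lceil\delta^{-2/3}\rceil$, $\epsilon=1/(3J)$, and $B_j=\mathrm{diag}(1-j\epsilon,0)$ for $j\le3J$. Obtain $A_j$ from $B_j$ by setting the off-diagonal entries to $(-1)^j\delta/2$.

Conditions (i) and (ii) of Lemma 2 hold with $\rho=1$ and $\theta=1/7$. Lemma 1 gives $\|W_J\|\le\delta(1+\sqrt{J+1})\le1/6$, which is (iii). The sum in (iv) equals $(J-1)\delta^2\ge9\epsilon^2/2$. Hence $M_{3J}^{22}<-\epsilon/7$, whereas $B_{3J}=0$. □

Before proving Theorem 2, we need some notation and three lemmas, all for the class $\mathcal C_\alpha$. We will use the following standard facts.

- The chain is strongly mixing, since its transition laws converge to $\pi$ in total variation from $\pi$-almost every point (Roberts and Rosenthal, 2004, Theorem 4).
- A martingale sum $S$ with increments bounded by $b$ and predictable quadratic variation $\langle S\rangle$ satisfies $P\{|S|\ge x,\langle S\rangle\le y\}\le2\exp\{-x^2/(2y+2bx)\}$ (Freedman, 1975).
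- If a uniformly bounded martingale difference array has $n^{-1}\sum_{s\le n}\zeta_{n,s}^2$ converging in probability to a constant, then $n^{-1/2}\sum_{s\le n}\zeta_{n,s}$ is asymptotically centered normal with that variance (Hall and Heyde, 1980, Section 3.2).
- A stationary Gaussian sequence whose covariances tend to zero is ergodic.

Let $Q$ be the transition operator and put $h_k\equiv Q^kf$. These functions are uniformly bounded. Let $\nu$ be the sum of the spectral measures of the coordinates of $f$, so that $\int\lambda^{2k}d\nu=\mathrm{tr}\,G_{2k}$. Since $\lambda^{2\lfloor k/2\rfloor}(1-\lambda^2)^r\le C(1+k)^{-r}$ on $[-1,1]$,
$$\int\lambda^{2k}(1-\lambda^2)^r\,d\nu\le C(1+k)^{-\alpha-r},\qquad r=0,1,2,3.\tag{3}$$

Define forward and backward martingale differences by
$$d_{s,k}\equiv h_k(\beta_s)-h_{k+1}(\beta_{s-1}),\qquad d'_{s,k}\equiv h_k(\beta_s)-h_{k+1}(\beta_{s+1}).$$
Let $v_k(x)\equiv E[|d_{1,k}|^2\mid\beta_0=x]^{1/2}$, and write $\|\cdot\|_2$ for the $L^2(\pi)$ norm. Then $\|v_k\|_2^2$ is the integral in (3) with $r=1$. As $\alpha>1$, we obtain $\sum_k\|v_k\|_2<\infty$, and so $V\equiv\sum_kv_k\in L^2(\pi)$.

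Put $N\equiv\lfloor n^{1/(2\alpha)}\rfloor$ and $\phi_k\equiv h_k+h_{k+1}$, and define
$$T(a,b)\equiv n^{-1}\sum_{t=1}^nh_a(\beta_t)h_b(\beta_t)^T,\qquad T_j\equiv\mathrm{sym}\{T(j,j)+T(j,j+1)\},$$
$$D_k\equiv\frac1{2n}\sum_{t=1}^n\{\phi_k(\beta_{t+1})-\phi_k(\beta_t)\}\{\phi_k(\beta_{t+1})-\phi_k(\beta_t)\}^T,\qquad B_j\equiv T_N+\sum_{k=j}^{N-1}D_k.$$
The random sequence $B_0,\ldots,B_N$ is decreasing. By (3), $\|h_k\|_2\le C(1+k)^{-\alpha/2}$ and $\|h_k-h_{k+2}\|_2\le C(1+k)^{-1-\alpha/2}$. The Cauchy–Schwarz inequality then gives
$$E\|T_j\|\le C(1+j)^{-\alpha},\qquad E\|T_{j+2}-T_j\|\le C(1+j)^{-1-\alpha}.\tag{4}$$

Call a family $\{R_j,0\le j\le N\}$ of random matrices *small* if, for some $C$,
$$\max_jE\|R_j\|^2\le C/n\qquad\text{and}\qquad P\left\{\max_j\|R_j\|>C(n^{-1}\log n)^{1/2}\right\}\to0.$$
The next proof uses martingales in both time directions, an idea due to Lyons and Zheng (1988).

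**LEMMA 3** *The families $\{\widehat\Gamma_j-T_j\}$ and $\{T_j-B_j\}$ are small. Moreover, $E\sup_{k\ge j}\mathrm{tr}\,D_k\le C(1+j)^{-1-\alpha}$.*

*Proof.* By a *forward sum* we mean a family
$$R_j=n^{-1}\sum_{|s|\le2n}\sum_{k=0}^N\psi_{j,s,k}\,d_{s,k}^T,$$
where the vectors $\psi_{j,s,k}$ are uniformly bounded functions of $\{\beta_t,t<s\}$. Each entry of $nR_j$ is a martingale sum with increments bounded by $CN$. Its predictable quadratic variation is at most $C\sum_{|s|\le2n}V(\beta_{s-1})^2$. This bound does not depend on $j$ and has mean $O(n)$. By the ergodic theorem, it is at most $C'n$ with probability tending to one.

Since $N(n\log n)^{1/2}=o(n)$, Freedman's inequality and a union bound show that forward sums are small. By reversibility, so are *backward sums*, which use $d'_{s,k}$ and coefficients depending on $\{\beta_t,t>s\}$. Smallness is preserved by transposition and addition.

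For $(a,b)=(j,j)$ or $(j,j+1)$, telescoping gives
$$f(\beta_{t+b})-h_b(\beta_t)=\sum_{k<b}d_{t+b-k,k},\qquad f(\beta_{t-a})-h_a(\beta_t)=\sum_{k<a}d'_{t-a+k,k}.$$
Writing $\bar f\equiv\hat\mu_n-\mu$, we obtain
$$\widehat G_{a+b}=\mathrm{sym}\Big\{T(a,b)+\frac1n\sum_{t=1}^n\sum_{k<b}f(\beta_{t-a})d_{t+b-k,k}^T+\frac1n\sum_{t=1}^n\sum_{k<a}d'_{t-a+k,k}h_b(\beta_t)^T\Big\}-\bar f\bar f^T+O(N/n).\tag{5}$$
The remainder collects boundary terms and has a deterministic bound. The two double sums are a forward and a backward sum. The term $\bar f\bar f^T$ is small because $\bar f$ is bounded and $E|\bar f|^2=O(1/n)$. This proves the first assertion.

Now let $S(a,b)\equiv n^{-1}\sum_{t=1}^nh_a(\beta_t)h_b(\beta_{t+1})^T$. Expanding the product in $D_k$ gives
$$D_k=\mathrm{sym}\sum_{a,b\in\{k,k+1\}}\{T(a,b)-S(a,b)\}+O(1/n).$$
We also have the two identities
$$S(a,b)=T(a,b+1)+\frac1n\sum_{t=1}^nh_a(\beta_t)d_{t+1,b}^T,$$
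$$S(a,b)=T(a+1,b)+\frac1n\sum_{t=1}^nd'_{t,a}h_b(\beta_{t+1})^T+O(1/n).$$
Use the second for $(a,b)=(k,k+1)$ and the first for the other three pairs. After symmetrization, the terms $T(\cdot,\cdot)$ add up to $T_k-T_{k+1}$. When we sum over $j\le k<N$, each martingale difference occurs at most three times. Hence $B_j-T_j$ consists of a symmetrized forward sum, a symmetrized backward sum and a term $O(N/n)$, and it is small.

Finally, define a seminorm by $|\phi|_n^2\equiv(2n)^{-1}\sum_{t=1}^n|\phi(\beta_{t+1})-\phi(\beta_t)|^2$, so that $\mathrm{tr}\,D_k=|\phi_k|_n^2$. Then
$$E|\phi_k|_n^2=\int\lambda^{2k}(1+\lambda)(1-\lambda^2)\,d\nu,\qquad E|\phi_k-\phi_{k+2}|_n^2=\int\lambda^{2k}(1+\lambda)(1-\lambda^2)^3\,d\nu.$$
The last assertion follows from (3), Minkowski's inequality and the bound
$$\sup_{k\ge j}|\phi_k|_n\le|\phi_j|_n+|\phi_{j+1}|_n+\sum_{k\ge j}|\phi_k-\phi_{k+2}|_n.\qquad\square$$

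The next lemma is an analogue of the central limit theorem of Wu (2009) for sample covariances at growing lags.

**LEMMA 4** *There is a centered stationary Gaussian sequence $\{\xi_i\}$ of symmetric matrices, with covariances tending to zero, such that*
$$\left\{n^{1/2}(\widehat\Gamma_{j_n+i}-T_{j_n+i}),\ 0\le i\le q\right\}\to\{\xi_i,\ 0\le i\le q\}$$
*in distribution whenever $q$ is fixed, $j_n\to\infty$ and $j_n+q\le N$. We have $\mathrm{var}[\xi_0^{11}]>0$. For the chain of Section 4, we also have $\mathrm{var}[\xi_0^{12}]>0$.*

*Proof.* Use (5) with $a+b=2j_n+\ell$, where $0\le\ell\le2q+1$. For each $k$, the terms of either double sum are orthogonal in $t$. The backward sum therefore has $L^2$ norm at most
$$Cn^{-1/2}\sum_k\min\{\|v_k\|_2,\|h_b\|_2\}=o(n^{-1/2}).$$
In the forward sum, the terms with $k>L$ contribute at most $Cn^{-1/2}\sum_{k>L}\|v_k\|_2$ in $L^2$. For fixed $L$, the other terms equal
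$$n^{-1}\sum_{s=1}^n\sum_{k\le L}f(\beta_{s-2j_n+k-\ell})\,d_{s,k}^T+O(N/n).$$

A fixed linear combination of the entries of these leading terms, over all $\ell$, has the form $n^{-1}\sum_s\zeta_{n,s}$. For large $n$, the $\zeta_{n,s}$ are uniformly bounded martingale differences. Each $\zeta_{n,s}^2$ is a fixed finite sum of products of two bounded functions. One depends on a window of fixed length near $s-2j_n$, and the other on such a window near $s$.

By strong mixing, $E\zeta_{n,s}^2$ converges to the value obtained when the two windows are independent. Strong mixing and $j_n=o(n)$ also give $\mathrm{var}[n^{-1}\sum_s\zeta_{n,s}^2]\to0$. Apply the martingale central limit theorem and then let $L\to\infty$. The forward sums, multiplied by $n^{1/2}$, are thus jointly asymptotically Gaussian with the covariances of
$$Y_\ell\equiv\sum_{k\ge0}f(\tilde\beta_{k-\ell})\,d_{0,k}^T,$$
where $\{\tilde\beta_t\}$ is an independent copy of the chain.

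We have $E[d_{0,k}d_{0,k'}^T]=G_{k+k'}-G_{k+k'+2}$. The sum of this over $k-k'=r$ is $G_r$. Hence, for any vectors $x,y,x',y'$,
$$\mathrm{cov}[x^TY_\ell y,\ x'^TY_{\ell'}y']=\sum_{r=-\infty}^\infty(x^TG_{r+\ell'-\ell}\,x')(y^TG_ry').$$
This depends only on $\ell'-\ell$, and it tends to zero as $|\ell'-\ell|\to\infty$. Take $\{\xi_i\}$ to be Gaussian with the covariances of $\{\mathrm{sym}(Y_{2i}+Y_{2i+1})\}$. Then
$$\mathrm{var}[\xi_0^{11}]=\sum_r(G_r^{11}+G_{r+1}^{11})^2>0.$$
In Section 4 each $G_r$ is diagonal with positive diagonal entries, so
$$\mathrm{var}[\xi_0^{12}]=\frac12\sum_r(G_r^{11}+G_{r+1}^{11})(G_r^{22}+G_{r+1}^{22})>0.\qquad\square$$

**LEMMA 5** *We have $\hat m\to\infty$ almost surely and $\hat m=o_P(N)$.*

*Proof.* The first claim holds because $\widehat\Gamma_j\to\Gamma_j>0$ almost surely for each $j$. For the second, fix $0<\eta<1/2$ and put $j=\lfloor\eta N\rfloor$. By (4), $E|n^{1/2}T_j^{11}|\le C\eta^{-\alpha}$, and $n^{1/2}(T_{j+2i}-T_j)\to0$ in probability for each fixed $i$.

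For fixed $q$ and large $n$, the event $\hat m\ge2\eta N$ forces $\widehat\Gamma_{j+2i}^{11}>0$ for $0\le i\le q$. Lemma 4 therefore gives, for every $x>0$,
$$\limsup_nP\{\hat m\ge2\eta N\}\le\frac{C\eta^{-\alpha}}x+P\left\{\min_{0\le i\le q}\xi_{2i}^{11}\ge-x\right\}.$$
The sequence $\{\xi_{2i}^{11}\}$ is ergodic, Gaussian and nondegenerate, so the last term vanishes as $q\to\infty$. Now let $x\to\infty$. □

*Proof of Theorem 2.* By (4) and Lemma 3,
$$E\sum_{L<j\le N}\|\widehat\Gamma_j\|\le CL^{1-\alpha}+CNn^{-1/2}.$$
Together with Lemma 5 and convergence at each fixed lag, this proves that $\widehat H_1\to H_0$ in probability.

Now apply Lemma 1 to $A_j=\widehat\Gamma_j$ and the random $B_j$, for $0\le j\le N$. The family $\{\Delta_j\}$ is small by Lemma 3. Put $\delta\equiv\max_j\|\Delta_j\|$ and $\Lambda\equiv\max_j\|Z_j\|$, and set
$$J\equiv\lceil n^{1/(2\alpha+3)}\rceil,\qquad J'\equiv J\lceil\log n\rceil,\qquad e_n\equiv n^{-(\alpha+1)/(2\alpha+3)}.$$
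Then $J'\le N$ for large $n$, and
$$e_n\asymp J^{-1-\alpha},\qquad e_n^2\asymp J/n,\qquad e_n^3\asymp J^{-\alpha}/n,\qquad\delta=o_P(e_n).$$
We treat three ranges of lags.

For $j\le J$, the quadratic inequality of Lemma 1 gives $\max_{j\le J}\|Z_j\|^2\le\sum_{j\le J}\|\Delta_j\|^2=O_P(e_n^2)$.

For $J<j\le J'$, (1) gives $\mathrm{tr}\,K_j\le\mathrm{tr}\,D_{j-1}+2p\delta$. Split this range into blocks $(R,2R]$ with $R=J,2J,4J,\ldots$. On each block, bound $\mathrm{tr}\,D_{j-1}$ by $\sup_{k\ge R}\mathrm{tr}\,D_k$. Lemma 3 and the Cauchy–Schwarz inequality yield
$$E\Big[\Big(\sum_{J<j\le J'}\|\Delta_j\|^2\,\mathrm{tr}\,D_{j-1}\Big)^{1/2}\Big]\le C\sum_R\left(R^{-1-\alpha}\cdot R/n\right)^{1/2}\le Ce_n^{3/2}.$$
Also $J'\delta^3=O_P\{J(\log n)^{5/2}n^{-3/2}\}=o_P(e_n^3)$. Hence $\sum_{J<j\le J'}\|\Delta_j\|^2\,\mathrm{tr}\,K_j=O_P(e_n^3)$.

For the remaining lags, the $K_j$ telescope to $M_{J'}-M_N$, so
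$$\sum_{J'<j\le N}\|\Delta_j\|^2\,\mathrm{tr}\,K_j\le\delta^2\Big(\sum_{k\ge J'}\mathrm{tr}\,D_k+2\sqrt p\,\Lambda\Big)=O_P(e_n^3)+2\sqrt p\,\delta^2\Lambda.$$
Here we used $(J')^{-\alpha}\log n\le J^{-\alpha}$.

The cubic inequality of Lemma 1 and (2) now give $\Lambda^3\le O_P(e_n^3)+C\delta^2\Lambda$. It follows that $\Lambda=O_P(e_n)$, and therefore
$$\max_{j\le N}\|W_j\|\le\Lambda+\delta=O_P(e_n).\tag{6}$$
By Lemma 5, $\widehat H_1-\widehat H_2=2\sum_{j\le\hat m}W_j=o_P(Ne_n)=o_P(n^\kappa)$. Finally, $\kappa\le0$ exactly when $\alpha\ge\sqrt{3/2}$. □

*Proof of Theorem 3.* Take the chain of Section 4, with $n=n_k$, $J=J_k$ and $m=m_k\le N$. We will verify the conditions of Lemma 2 for $A_j=\widehat\Gamma_j$.

Let $\hat\pi_i(L)$ be the fraction of the times $1,\ldots,n$ that coordinate $i$ spends at level $L$. We claim that, with probability tending to one,
$$\hat\pi_1(J)\asymp J^{-\alpha},\qquad\hat\pi_i(m)\asymp m^{-\alpha},\qquad\hat\pi_i(L)=0\ \text{ for all }L>m\qquad(i=1,2).\tag{7}$$
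The last part holds because levels above $m$ are at least $n$, so the expected time spent in them is $O(n^{1-\alpha})$.

For the other parts, the redraws divide the path into an initial segment and independent, identically distributed cycles of finite mean length. With probability tending to one, the number of cycles completed by time $n$ lies between $cn$ and $Cn$, and the initial segment is at neither level $J$ nor level $m$. A cycle has level $L$ with probability of order $L^{-1-\alpha}$, and its length is then geometric with mean $L$. In a fixed number $r\asymp n$ of cycles, the time at level $L$ thus has mean of order $nL^{-\alpha}$ and variance $O(nL^{1-\alpha})$. Since $m^{1+\alpha}/n\to0$, Chebyshev's inequality and monotonicity in $r$ prove (7).

At level $L$, the corresponding coordinate of $h_j$ is $(1-1/L)^j$ times the state. Hence
$$T_j^{ii}=\sum_{L\in\mathcal L_i}\hat\pi_i(L)\,w_L^2\,(2-1/L)(1-1/L)^{2j}.$$
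Levels below $J$ are at most $\sqrt J$, so they contribute $O(e^{-2\sqrt J})$ when $j\ge J$. Also $m^{-\alpha}\asymp n^{-1/2}\log n$. By (7) and Lemma 3, with probability tending to one,
$$\begin{aligned}\widehat\Gamma_j^{ii}&\ge c\,n^{-1/2}\log n&&(0\le j\le m,\ i=1,2),\\ \widehat\Gamma_j^{22}&\le C\,n^{-1/2}\log n&&(J\le j\le3J),\\ \widehat\Gamma_{j-1}^{11}-\widehat\Gamma_j^{11}&\asymp e_n&&(J<j\le3J).\end{aligned}\tag{8}$$

For the off-diagonal entries, independence of the coordinates gives
$$E[\{T(a,b)^{12}\}^2]\le n^{-1}\sum_{r=-\infty}^\infty G_{2a+|r|}^{11}G_{2b+|r|}^{22}.$$
Consequently,
$$E[(T_j^{12})^2]\le Cn^{-1}(1+j)^{1-2\alpha}.\tag{9}$$
This is summable in $j$, so $\max_j|T_j^{12}|=O_P(n^{-1/2})$. By Lemma 3 and the first line of (8), all $\widehat\Gamma_j$ with $j\le m$ are positive definite with probability tending to one. Thus $P\{\hat m\ge m\}\to1$.

We next verify condition (iv). Let $\tau^2\equiv E[(\xi_1^{12}-\xi_0^{12})^2]$. This is positive, since $\xi_0^{12}$ is nondegenerate and the covariances tend to zero. Fix $q$, and choose $\lfloor(J-1)/q\rfloor$ disjoint blocks of $q$ consecutive indices in $[2J+2,3J]$. Call a block *bad* if the sum of $n(\widehat\Gamma_j^{12}-\widehat\Gamma_{j-1}^{12})^2$ over it is at most $q\tau^2/2$.

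Apply Lemma 4 and (9) to the block that is most likely to be bad. Every block is then bad with probability at most $\eta_q+o(1)$, uniformly, where
$$\eta_q\equiv P\Big\{\sum_{i=1}^q(\xi_i^{12}-\xi_{i-1}^{12})^2\le q\tau^2/2\Big\}.$$
By Markov's inequality, more than half of the blocks are bad with probability at most $2\eta_q+o(1)$. Ergodicity gives $\eta_q\to0$ as $q\to\infty$. We conclude that
$$P\Big\{\sum_{j=2J+2}^{3J}(\widehat\Gamma_j^{12}-\widehat\Gamma_{j-1}^{12})^2\ge\frac{\tau^2J}{5n}\Big\}\to1.\tag{10}$$

By (8), condition (i) of Lemma 2 holds with $\epsilon=ce_n$ and a constant $\rho$. Since $J/n\asymp e_n^2$, (10) gives (iv) for a sufficiently small constant $\theta$. Condition (ii) follows from (8), because $n^{-1/2}\log n=o(e_n)$, and (iii) follows from (6).

With probability tending to one, we therefore have $M_j^{22}<-\theta\epsilon$, and hence $W_j^{22}>\theta\epsilon$, for all $3J\le j\le m$. As every $W_j\ge0$ and $m\ge6J$, this gives
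$$\widehat H_1^{22}-\widehat H_2^{22}\ge2(m-3J)\theta\epsilon\ge c\,n^\kappa(\log n)^{-1/\alpha}\ge n^\kappa/\log n$$
with probability tending to one.

If $\alpha<\sqrt{3/2}$, then $\kappa>0$. Divergence in probability follows because $\widehat H_1\to H_0$ in probability and $\widehat H_3\le\widehat H_2$. Passing to an almost surely divergent subsequence gives the last assertion. □

*Proof of Theorem 4.* For $u\ne0$, let $\nu_u$ be the spectral measure of $u^Tf$, so that $u^T\Gamma_ju=\int\lambda^{2j}(1+\lambda)\,d\nu_u$. Summability excludes an atom at 1. Since $\Gamma_1>0$, the measure $\nu_u$ charges $(-1,1)\setminus\{0\}$. Thus $\Gamma_j-\Gamma_{j+1}$ and $\Gamma_j-2\Gamma_{j+1}+\Gamma_{j+2}$ are positive definite.

Fix $L$, and choose $q$ such that $q\Gamma_{i-1}/(q+1)>\Gamma_i$ for $1\le i\le L$. Almost surely, for large $n$, the $\widehat\Gamma_i$ satisfy the same inequalities, $\hat m\ge L+q$, and $\widehat\Gamma_0,\ldots,\widehat\Gamma_{L+q}$ is a positive definite, decreasing, convex sequence. The monotone step leaves these terms unchanged.

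The convex step leaves $\widehat\Gamma_0,\ldots,\widehat\Gamma_L$ unchanged, by induction on $i$. Indeed, $F_{i,j}\ge\widehat\Gamma_i$ holds by convexity when $j\le i+q$, and by the choice of $q$ when $j>i+q$. All later terms remain positive definite under $\sqcap$. Hence
$$-\widehat G_0+2\sum_{j=0}^L\widehat\Gamma_j\le\widetilde H_3\le\widetilde H_2\le\widehat H_1.$$
Letting $n\to\infty$ and then $L\to\infty$ proves the first claim. The second follows from the same inequalities and Theorem 2. □
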